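# Scheduling a Single Storage Device with Minimal Wear: A Short Proof via Reachable Intervals

Claude

*Autonomous unpublished manuscript*

**Abstract:** Van der Klauw, Hurink and Smit proved that a single lossless storage device can be scheduled, in polynomial time, to keep a known energy flow between given bounds with the fewest switches between charging and discharging. Their schedule also has minimal throughput. We give a short, self-contained proof of this result. The states of charge that can be reached at a given time with at most $k$ switches form an interval, because every nonempty such set contains a point that does not depend on $k$. The endpoints of these intervals obey a one-line recursion, and projecting backwards onto them yields an optimal schedule. One triangle inequality shows that this schedule also minimizes the throughput. For $T$ time intervals that form $N$ blocks of forced charging, forced discharging or free operation, the method takes $O(T+N^2)$ operations instead of $O(T+N^3)$.

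**Keywords:** electrical energy storage; peak shaving; charging cycles; throughput; dynamic programming

## 1. Introduction

Solar panels, heat pumps and electric vehicles can push the flow through a cable or transformer beyond its limits. A storage device next to the asset can absorb these peaks, but it ages with use. Two simple measures of this wear are the throughput of the device and the number of switches between charging and discharging, where two switches make one charging cycle. Minimizing the throughput is a linear program. The number of switches is not a convex function of the schedule, so it is less evident that it can be minimized efficiently.

Wear has entered storage scheduling in several ways. Nykamp *et al.* [2] minimize charging cycles by mixed-integer programming, while Haessig *et al.* [3] treat aging as a constraint. Van der Klauw *et al.* [1] show that minimizing charging cycles is NP-hard for two or more devices. Their main result, which is our subject, concerns a single device. In that case, a schedule with the fewest switches can be found in polynomial time [1, Theorem 9], and it also has minimal throughput [1, Corollary 10]. They start from a naive schedule and repair its violations one at a time. The analysis uses four lemmas on a restricted class of instances, followed by a case distinction on consecutive violations. We know of no other proof.

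The tools we use have precedents elsewhere. Our reference trajectory is the two-sided Skorokhod reflection of the naive schedule of [1]; see Kruk *et al.* [4] for this map. Łochowski [5] and Ghomrasni and Łochowski [6] relate such constructions to minimal total variation, and our lower bound on the throughput is a discrete version of that principle. Shi *et al.* [7] use a similar clipping rule for a battery that follows a regulation signal. Dümbgen and Kovac [8] show that taut strings minimize the number of local extrema in a regression setting. Hocking *et al.* [9] use a dynamic program in which the parity of a counter fixes the direction of the next change. Finally, propagating an interval of reachable states is standard for convex storage problems (see, e.g., Girard [10]).

The observation added here is that the reachable states still form an interval under the nonconvex limit on the number of switches. For a single lossless device, this gives:

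- A proof of polynomial solvability that needs no exchange argument and treats charging and discharging together.
- A running time of $O(T+N^2)$ for $T$ time intervals in $N$ blocks, where [1] needs $O(N^3)$ after forming the blocks.
- A three-line calculation that proves minimal throughput and gives a formula for it.

Section 2 states the model. Section 3 treats the switches and Section 4 the throughput, and neither uses any cited result. Section 5 concludes. Our algorithm differs from the repair procedure named in [1, Theorem 9]. To cover that wording too, the Appendix gives a separate short proof for the repair procedure, on which the main text does not depend.

## 2. Model Description

We use the single-device model of [1]. The device has power $P$, capacity $C$, initial state of charge (SoC) $x_0\in[0,C]$ and initial direction $\sigma$, with $\sigma=1$ for charging and $\sigma=-1$ for discharging. A *schedule* $S=(s_1,\dots,s_T)$ specifies the energy charged in each time interval, where negative values mean discharging. The SoC after time interval $t$ is $x_t=x_{t-1}+s_t$.

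For a given flow $F_t$, the remaining flow $F_t-s_t$ must lie in $[LB_t,UB_t]$, and $|s_t|$ may not exceed $P$. Put $A_t=\max\{F_t-UB_t,-P\}$ and $B_t=\min\{F_t-LB_t,P\}$. A schedule is then *feasible* if

$$A_t\le s_t\le B_t\quad\text{and}\quad 0\le x_t\le C\qquad\text{for } t=1,\dots,T. \tag{1}$$

We assume $A_t\le B_t$ for all $t$, as there is no feasible schedule otherwise.

The number of *switches* of $S$ is the number of sign changes in $\sigma,s_1,\dots,s_T$ after all zeros are deleted. The *throughput* of $S$ is $\sum_t|s_t|$. Problem *minCC* asks for a feasible schedule with the fewest switches, and problem *minThroughput* asks for one with the least throughput.

## 3. Minimization of Charging Cycles

We first determine the reachable states of charge and then recover a schedule from them.

### 3.1. Key Observations

For a nonempty closed interval $J$, let $\pi_J(z)$ be the point of $J$ nearest to $z$. This point lies between $z$ and every point of $J$. Therefore:

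- **(P1)** Every interval that contains $z$ and meets $J$ contains $\pi_J(z)$.
- **(P2)** For every $w\in J$, we have $|w-z|=|w-\pi_J(z)|+|\pi_J(z)-z|$.

**Definition 1.** The *naive schedule* $(a_t)$ and the *reference points* $(p_t)$ are given by

$$a_t=\pi_{[A_t,B_t]}(0),\qquad p_0=x_0,\qquad p_t=\pi_{[0,C]}(p_{t-1}+a_t).$$

Thus, the reference points follow the naive schedule and discard any shortage or overflow. They need not be the states of a feasible schedule.

**Definition 2.** The set $R_{t,k}$ consists of the final states $x_t$ of all schedules $(s_1,\dots,s_t)$ that satisfy (1) up to time $t$ and have at most $k$ switches. In particular, $R_{t,-1}=\emptyset$, and $R_{0,k}=\{x_0\}$ for $k\ge0$.

After exactly $k$ switches, the direction of the device is $(-1)^k\sigma$. The values of $s_t$ that keep this direction form the set

$$D_{t,k}=\{s\in[A_t,B_t] : (-1)^k\sigma s\ge 0\}.$$

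If $D_{t,k}$ is nonempty, it is a closed interval that contains $a_t$, because $a_t$ lies between $0$ and every point of $[A_t,B_t]$.

**Lemma 3.** *For $t\ge1$ and $k\ge0$,*

$$R_{t,k}=R_{t,k-1}\;\cup\;\big((R_{t-1,k}+D_{t,k})\cap[0,C]\big), \tag{2}$$

*where $+$ denotes the set of pairwise sums. Moreover, every nonempty $R_{t,k}$ is a closed interval that contains $p_t$.*

**Proof.** A schedule with fewer than $k$ switches ends in $R_{t,k-1}$, and one with exactly $k$ switches has $s_t\in D_{t,k}$. This proves the inclusion $\subseteq$. Conversely, appending an element of $D_{t,k}$ adds no switch to a schedule with exactly $k$ switches, and at most one to a schedule with fewer. Since also $R_{t,k-1}\subseteq R_{t,k}$, we obtain (2).

The second claim is clear for $t=0$ or $k=-1$, and we use induction on $t+k$. If the first set of the union in (2) is nonempty, it is a closed interval containing $p_t$. If the second is nonempty, then $R_{t-1,k}$ and $D_{t,k}$ are closed intervals containing $p_{t-1}$ and $a_t$, respectively. Their sum is a closed interval that contains $p_{t-1}+a_t$ and meets $[0,C]$, so it contains $p_t$ by (P1). Hence each of the two sets is empty or a closed interval containing $p_t$, and the same holds for their union. $\square$

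Lemma 3 is all that polynomial solvability requires. The following reduction, which is due to [1], serves only to improve the running time. Call time interval $t$ *forced charging* if $A_t>0$, *forced discharging* if $B_t<0$, and *free* otherwise. A *block* is a maximal run of time intervals of one type, and $N$ is the number of blocks. The *merged instance* has one time interval per block, whose bounds are the sums of the $A_t$ and of the $B_t$ over that block.

**Lemma 4.** *Feasible schedules of the original and the merged instance can be converted into each other in $O(T)$ operations without increasing the number of switches or the throughput.*

**Proof.** Summing a schedule over each block keeps the states at the ends of the blocks and does not increase the throughput. Every nonzero sum has the sign of one of its terms, so no switches are added.

To split a value over a block, start from the entries $a_t$. Move them one by one towards $B_t$ if their sum is too small, or towards $A_t$ if it is too large, until the sum is right. No two entries get opposite signs, since either their sign is forced or they all start at zero. Thus, the SoC is monotone within the block and stays in $[0,C]$, and both objectives are unchanged. $\square$

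### 3.2. Algorithm

By Lemma 3, each set $R_{t,k}$ is either empty or described by two endpoints, and (2) can be evaluated in constant time. Algorithm 1 computes these sets. It then runs the naive schedule backwards from $p_T$, projecting onto a reachable interval at every step.

**Algorithm 1** Backward projection onto the reachable intervals.

1. Compute all $a_t$ and $p_t$, and compute $R_{t,k}$ for $0\le t,k\le T$ by (2).
2. If $R_{T,T}=\emptyset$, return *infeasible*. Otherwise, set $x_T=p_T$.
3. For $t=T,\dots,1$, let $k_t$ be the least $k$ with $x_t\in R_{t,k}$, and set
$$x_{t-1}=\pi_{R_{t-1,k_t}}(x_t-a_t).$$
4. Return the schedule $s_t=x_t-x_{t-1}$, $t=1,\dots,T$.

**Theorem 5.** *For a single device, Algorithm 1 solves minCC, or correctly reports infeasibility, in $O(T^2)$ arithmetic operations and comparisons. Applying it to the merged instance reduces the total to $O(T+N^2)$.*

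**Proof.** No schedule has more than $T$ switches, so the test in Step 2 is correct. Suppose the instance is feasible. Every nonempty $R_{T,k}$ contains $p_T$, so $k_T$ exists and equals the minimal number of switches.

Consider iteration $t$ of Step 3. Since $x_t\in R_{t,k_t}\setminus R_{t,k_t-1}$, Equation (2) shows that the interval $x_t-D_{t,k_t}$ meets $R_{t-1,k_t}$. This interval contains $x_t-a_t$, so it contains $x_{t-1}$ by (P1). Hence $s_t\in D_{t,k_t}$. Moreover, $x_{t-1}\in R_{t-1,k_t}$, so for $t>1$ the next iteration is well defined and has $k_{t-1}\le k_t$.

The last iteration ends at the given initial state, which is the only point of $R_{0,k_1}$. Thus, the schedule satisfies (1). Each nonzero $s_t$ has sign $(-1)^{k_t}\sigma$, and $0\le k_1\le\dots\le k_T$. The schedule therefore has at most $k_T$ switches and is optimal.

Steps 1 and 3 take $O(T^2)$ operations, and Lemma 4 gives the second bound. $\square$

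Every energy value computed by Algorithm 1 is a signed sum of $O(T)$ input numbers. For rational data, the running time is therefore also polynomial in the bit length of the input.

## 4. Comparison of the Two Objectives

The projection in Step 3 also takes care of the throughput. Let

$$c_t=|a_t|+|p_{t-1}+a_t-p_t|$$

be the forced usage in time interval $t$ plus the shortage or overflow discarded by the reference point.

**Corollary 6.** *For a feasible single-device instance, the minimal throughput is $\sum_{t=1}^T c_t$. The schedule of Theorem 5 attains it, and so solves minCC and minThroughput simultaneously.*

**Proof.** For every feasible schedule and every $t$,

$$\begin{aligned}
|s_t|+|x_{t-1}-p_{t-1}| &= |a_t|+|x_t-a_t-x_{t-1}|+|x_{t-1}-p_{t-1}|\\
&\ge |a_t|+|x_t-a_t-p_{t-1}|\\
&= c_t+|x_t-p_t|.
\end{aligned}\tag{3}$$

The first equality is (P2) with $J=[A_t,B_t]$, $z=0$ and $w=s_t$. The last is (P2) with $J=[0,C]$, $z=p_{t-1}+a_t$ and $w=x_t$. Summing over $t$ and using $x_0=p_0$ gives

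$$\sum_{t=1}^T|s_t|\;\ge\;\sum_{t=1}^Tc_t+|x_T-p_T|.$$

For the schedule of Algorithm 1, (3) holds with equality, by (P2) with $J=R_{t-1,k_t}$, $z=x_t-a_t$ and $w=p_{t-1}$. Here $w\in J$ by Lemma 3. As this schedule has $x_T=p_T$, its throughput is $\sum_t c_t$, which is minimal. By Lemma 4, passing through the merged instance preserves optimality for both objectives. $\square$

**Example 1.** Let $C=2$, $x_0=1$ and $\sigma=-1$. The table lists the bounds of an instance with $T=4$ and the values computed from them.

| $t$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $[A_t,B_t]$ | $[0,1]$ | $\{-1\}$ | $[0,2]$ | $\{-2\}$ |
| $p_t$ | $1$ | $0$ | $0$ | $0$ |
| $c_t$ | $0$ | $1$ | $0$ | $4$ |
| $R_{t,0}$ | $\{1\}$ | $\{0\}$ | $\{0\}$ | $\emptyset$ |
| $R_{t,1}$ | $[1,2]$ | $\{0\}$ | $[0,2]$ | $\emptyset$ |
| $R_{t,2}$ | $[1,2]$ | $[0,1]$ | $[0,2]$ | $\{0\}$ |

Algorithm 1 returns $(0,-1,2,-2)$, with two switches and throughput $5$. The feasible schedule $(1,-1,1,-2)$ has the same throughput but four switches. As noted in [1], minimal throughput alone does not guarantee the fewest switches.

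## 5. Conclusions and Discussion

For a single lossless device, the nonempty sets of states reachable with different numbers of switches share a common point. This makes them intervals, which gives the polynomial algorithm. The distance to the same point gives the minimal throughput. These two arguments replace the restricted instances, exchange lemmas and decoupling points of the earlier proof.

Apart from Lemma 4, the proofs above use only that $[0,C]$ is a nonempty closed interval, and this interval may depend on $t$. Time-dependent SoC bounds, including a prescribed final SoC, can therefore be handled in $O(T^2)$ operations. We have not considered losses, uncertain flows or multiple devices.

## Appendix. The Repair Procedure

We show that the procedure of [1] is optimal as well. The two modifications in the proof are adapted from [1, Lemmas 4, 6 and 8]. Here they maintain one invariant over the whole run, which makes a separate treatment of restricted instances and consecutive violations unnecessary.

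The procedure works on the merged instance and starts from $S=(a_1,\dots,a_N)$. While $S$ is infeasible, it performs the following *step*. Let $n$ be the first block with $x_n\notin[0,C]$. We describe and analyze the case $x_n<0$; the other case is its mirror image under $(x,s,\sigma)\mapsto(C-x,-s,-\sigma)$. The *potential* of a block $m\le n$ is

$$M_m=\min\{B_m-s_m,\;C-x_m,\dots,C-x_n\}.$$

Block $m$ is *available* if $M_m>0$. An available block is *costly* if $s_m=0$ and both its neighbors discharge, where block $0$ has direction $\sigma$. If no block is available, the procedure reports infeasibility. Otherwise, it chooses as $m$ the first available block that is not costly or, if there is none, a costly block of largest potential. It then raises $s_m$ by $\min\{M_m,-x_n\}$.

The steps with a common $n$ form one call of [1, Algorithm 1], and the whole loop is [1, Algorithm 2]. The blocks that [1] excludes by a decoupling point have potential zero.

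**Proposition 7.** *For a single device, the repair procedure stops after $O(N^3)$ operations. It minimizes both the switches and the throughput, or correctly reports infeasibility.*

**Proof.** A step respects the bounds on $s_m$ and keeps $x_1,\dots,x_{n-1}$ in $[0,C]$, so $n$ never decreases. It either repairs block $n$ or exhausts a potential, and no potential grows while $n$ is fixed. Hence there are $O(N^2)$ steps of $O(N)$ operations each.

Every available block $m$ has $s_m\ge0$, and so $m<n$. Indeed, otherwise $s_m<\min\{0,B_m\}\le a_m$, so $s_m$ was lowered earlier. The latest step that lowered any entry then ended with $x_{n'}=C$ for some $n'$ with $m\le n'<n$. No SoC has decreased since, which contradicts $M_m>0$.

Say that $S^*$ *covers* $S$ if each $s_t$ lies between $0$ and $s^*_t$. In that case, $S$ is no worse than $S^*$ in either objective. Every feasible schedule covers the initial $S$. It therefore suffices to prove the following claim: *if a feasible $S^*$ covers $S$ before a step, then some block is available, and after the step $S$ is covered by a feasible schedule no worse than $S^*$ in either objective.*

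For $t\le n$, write $g_t=x_t^*-x_t$ and $d_t=s_t^*-s_t=g_t-g_{t-1}$. Then $g_0=0$ and $g_n\ge-x_n>0$. We modify $S^*$ twice, leaving its states from block $n$ onwards unchanged.

First, replace each $g_t$ by $\max\{0,\min_{t\le u\le n}g_u\}$. The new $g_t$ lies between $0$ and the old $g_t$. The new $d_t$ is nonnegative and lies between $0$ and the old $d_t$. So $S^*$ stays feasible, still covers $S$, and is covered by its old version. Now that all $d_t\ge0$, feasibility gives $d_t\le M_t$. Since $g_n>0$, some block is available. Let $m$ be the block chosen by the procedure.

Second, raise $d_m$ to $\mu=\min\{M_m,g_n\}$ and take the same amount from the other $d_t$, emptying them from left to right. Each $g_t$ stays nonnegative. It does not grow for $t<m$, and it becomes $\max\{g_t,\mu\}$ for $m\le t\le n$. As $\mu\le M_m$, the schedule $S^*$ stays feasible. Only available blocks change, and these have $s_t\ge0$. Hence the throughput is unchanged, and $S^*$ covers the updated $S$ because $\mu\ge\min\{M_m,-x_n\}$.

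It remains to count switches. An available block $t$ with $s_t>0$ charges in $S^*$ for every $d_t\ge0$. One with $s_t=0$ is free, so its neighbors have fixed signs. Thus, having $d_t>0$ instead of $d_t=0$ adds two switches if $t$ is costly and none otherwise. The second modification can therefore add switches only if $m$ is costly and $d_m$ was zero, and then it adds two. In that case all available blocks are costly, and the first block $j$ with $d_j>0$ satisfies $d_j\le\min\{M_j,g_n\}\le\mu$. This block is emptied, which removes two switches. $\square$
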